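# On the price of assumption-free tests of confidence interval coverage for non-quadratic parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Mukherjee and Robins showed that a Wald interval for the expected conditional variance can be falsified without smoothness assumptions, even with more basis functions than observations. For this quadratic parameter, dropping the assumptions costs nothing in rate. We show that no other smooth, strongly convex parameter $\mathbb E[\varphi(p(X))]$ of a propensity score has this property. If $p$ has Hölder exponent $s<d/4$, the best assumption-free lower confidence bound converges at exactly one of three rates:

- $n^{-4s/(d+4s)}$ if $\varphi$ is quadratic;
- $n^{-3s/(d+2s)}$ if $\varphi$ is not quadratic and $\varphi^{(4)}\ge0$;
- $n^{-8s/(3d+4s)}$ otherwise.

We also find the optimal rate under every intermediate smoothness assumption. In the last two cases, the bias of a second-order estimator can exceed its standard error by a power of $n$ and escape every valid test. Finally, we determine which intervals for the expected conditional covariance of binary variables can be falsified, and at what rate. Throughout, the covariate distribution is known and constants are not optimized.

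## 1. Introduction and motivation

Suppose an analyst reports a Wald interval centered at a doubly robust machine learning estimator, and a skeptic doubts the smoothness assumptions behind it. Liu, Mukherjee and Robins (2020), henceforth LMR, give the skeptic a test whose level does not depend on those assumptions.

Their sharpest results concern $\mathbb E[\mathsf{var}(A|X)]$. The bias is then a squared norm, so its projection on $k$ basis functions bounds it from below. For $k\ge n$, a second-order U-statistic estimates this projection with standard error $\sqrt k/n$. LMR (Section 5) use it to audit even the intervals centered at their own bias-corrected estimators $\hat\psi_{2,k}$.

How far can this be extended? The natural candidates are the parameters $\psi=\mathbb E[\varphi(p(X))]$, where $p$ is the propensity score and $\varphi$ is convex. They include the negative conditional entropy of treatment and the overlap measure $\mathbb E[1/p(X)]$. Their first-order estimators also have a bias of known sign. Moreover, quadratic and non-quadratic smooth integral functionals are known to share one minimax rate of estimation in density models (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). One might therefore expect LMR's rates to carry over.

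They do not. When $k\gg n$, a skeptic must pay the standard error of a U-statistic of order $m$, where $m$ is determined by $\varphi$ as follows.

| $\varphi$ | $m$ | error at resolution $k\ge n$ | optimal rate, $s<d/4$ | examples |
|---|---|---|---|---|
| quadratic | 2 | $k^{1/2}/n$ | $n^{-4s/(d+4s)}$ | $p^2-p$ |
| not quadratic, $\varphi^{(4)}\ge0$ | 3 | $k/n^{3/2}$ | $n^{-3s/(d+2s)}$ | negative entropy, $1/p$, $p^3$ |
| $\varphi^{(4)}<0$ somewhere | 4 | $k^{3/2}/n^2$ | $n^{-8s/(3d+4s)}$ | $p^\nu$, $2<\nu<3$ |

The reason is that a faint ripple in $p$, spread over all $k$ cells of a partition, has the same second moment as a few tall spikes. A quadratic parameter takes the same value in both cases. Other parameters do not, and a skeptic who assumes no smoothness cannot exclude the spikes. Telling the two apart requires cells that contain three observations, or four if the spikes are symmetric. The sign of $\varphi^{(4)}$ decides whether symmetric spikes can lower $\psi$.

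Subsequent work on LMR's tests treats learned bases (Kennedy, Balakrishnan and Wasserman, 2020), general doubly robust functionals (Liu, Mukherjee and Robins, 2024), structure-agnostic models (Liu, Mukherjee and Robins, 2026), and unknown Gram matrices (Liu, Li, Gu and Liu, 2026). In these papers the bias is a quadratic or bilinear form. One-sided inference without smoothness goes back to Donoho (1988). For non-quadratic $\varphi$, the assumption-free bounds known to us use a tangent line or a dual variable, as in Zhang and Janson (2020) and Ji, Lei and Spector (2023). Here that approach gives the rate $n^{-1/2}+n^{-2s/(d+2s)}$, which is slower than all three rates in the table.

Our lower bounds use moment matching and Poissonization (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016). Kania et al. (2025) use related priors to test tolerant hypotheses about norms. The first row of the table follows from Robins et al. (2008, 2009) and LMR. To our knowledge the other two rows are new, both as upper and as lower bounds.

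**Organization of the paper.** Section 2 establishes the three rates. Section 3 treats coverage tests for $\hat\psi_{2,k}$, and Section 4 treats the expected conditional covariance. Section 5 lists open problems. The appendix proves the upper bound under intermediate smoothness assumptions.

### 1.1 Parameter of interest

We observe $n$ i.i.d. copies of $O=(A,X)$, with $A$ binary and $X\in[0,1]^d$. As in LMR's semisupervised setting, the law $F$ of $X$ is known. Its density is bounded away from $0$ and $\infty$. The function $p(x)=\mathbb E[A|X=x]$ takes values in a known nondegenerate compact interval $I\subset[0,1]$, and
$$\psi(p)=\int\varphi(p)\,dF .$$

**Condition C.** $\varphi\in C^4(I)$ and $\varphi''>0$ on $I$.

The choice $\varphi(p)=p^2-p$ gives LMR's parameter with its sign reversed.

**Definition 1.1.** The *order* $m$ of $\varphi$ is $2$ if $\varphi'''\equiv0$. It is $3$ if $\varphi'''\not\equiv0$ and $\varphi^{(4)}\ge0$ on $I$. Otherwise it is $4$.

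**Notations.** Integrals and norms are with respect to $F$, and $\|\cdot\|=\|\cdot\|_2$. The class $\mathcal H_0$ consists of all measurable $p$ with values in $I$. For $s>0$, $\mathcal H_s\subset\mathcal H_0$ consists of the functions whose Hölder seminorm of order $s$ is at most a fixed $B>0$. Positive constants $c,C$ never depend on $n$, $k$, $p$ or an initial estimate $\hat p$.

A resolution $k$ is always rounded up to a power of $2^d$. Its *cells* are the $k$ congruent dyadic cubes, and $x\sim_k y$ means that $x$ and $y$ share a cell. Let $V_k$ be the functions that are polynomials of degree at most $D$ on each cell, for a fixed $D\ge\lceil s\rceil-1$. Let $\Pi_k$ be the $L_2(F)$ projection on $V_k$.

An integral operator is *$k$-local* if its kernel is bounded in absolute value by $Ck\,1\{x\sim_k y\}$. Equivalence of norms on polynomials gives three standard facts:

- $\Pi_k$ is $k$-local, and hence bounded on $L_4$ and $L_\infty$.
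- $\|p-\Pi_kp\|_\infty\le Ck^{-s/d}$ on $\mathcal H_s$.
- Every $h\in V_k$ is Lipschitz on each cell with constant $Ck^{1/d}\|h\|_\infty$.

## 2. The three rates of assumption-free confidence bounds

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $s>0$ be the actual smoothness, and let $s_0\in[0,s]$ be the smoothness that the skeptic is willing to assume.

**Definition 2.1.** A possibly randomized statistic $\hat L$ is *valid* if $P_p(\hat L\le\psi(p))\ge1-\alpha$ for all $p\in\mathcal H_{s_0}$. The *optimal excess* $\varepsilon_n(s,s_0)$ is the infimum of the numbers $\varepsilon$ for which some valid $\hat L$ satisfies
$$P_p(\hat L\ge\psi(p)-\varepsilon)\ge1-\beta\qquad\text{for all }p\in\mathcal H_s\cap\mathcal H_{s_0}.$$

Thus $s_0=0$ is the assumption-free case. For $j=2,3,4$, put
$$\sigma_j=2s+(j-2)s_0,\qquad k_j=n^{jd/\{(j-1)d+2\sigma_j\}},\qquad \rho_j=n^{-j\sigma_j/\{(j-1)d+2\sigma_j\}} .$$
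These satisfy
$$k_j^{-\sigma_j/d}\asymp (k_j^{\,j-1}/n^j)^{1/2}\asymp\rho_j. \tag{2.1}$$

**Theorem 2.2.** Under Condition C, for all $s>0$ and $0\le s_0\le s$,
$$\varepsilon_n(s,s_0)\asymp n^{-1/2}+\max_{2\le j\le m}\rho_j\qquad(n\to\infty).$$

Comparing exponents gives the following.

**Corollary 2.3.** Let $s<d/4$.

1. $\varepsilon_n(s,0)\asymp n^{-2ms/\{(m-1)d+4s\}}$, whereas $\varepsilon_n(s,s)\asymp n^{-4s/(d+4s)}$ for every $m$.
2. For non-quadratic $\varphi$, the rate $n^{-4s/(d+4s)}$ is attainable if and only if
$$s_0\ge\frac{2s(d-4s)}{3d+4s}.$$

**Remark 2.4.** By part 2, the loss persists under a weak Hölder assumption, so it is not caused by pathological functions. For $s\ge d/4$ the rate is $n^{-1/2}$ in all cases.

### 2.1 The lower bound

The first lemma says that a $j$-th moment is seen only in cells with at least $j$ observations.

**Lemma 2.5.** Let $P_0$ be a law of an observation $O$ whose covariate has law $F$. Let $|\zeta(O)|\le1/2$ with $\mathbb E_0[\zeta|X]=0$. For $u\in[-1,1]^k$, let $P_u$ have density $1+u_l\zeta$ with respect to $P_0$ on cell $l$.

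Let $\mu_0,\mu_1$ be laws on $[-a_0,a_0]\subset[-1,1]$ with second moments at most $a_1^2$. Suppose their first $j-1$ moments agree, where $j\ge2$. Let $\bar P_i$ be the mixture of $P_u^n$ with $u_l$ i.i.d. from $\mu_i$. If $k\ge n$, then
$$\mathsf{TV}(\bar P_0,\bar P_1)\le Ca_1^2a_0^{j-2}(n^j/k^{j-1})^{1/2}.$$

*Proof.* The distance is nondecreasing in the sample size, and a Poisson$(n)$ variable is at least $n$ with probability at least $1/2$. At the cost of a factor $2$, we may therefore take a Poisson$(n)$ sample size. The cells are then independent, and each has a Poisson count $N$ with mean $\nu\le Cn/k\le C$.

Given $N$, the two likelihood ratios of a cell with respect to $P_0$ are
$$\ell_i=\int\prod_{h=1}^N\{1+u\zeta(O_h)\}\,d\mu_i(u)\ge2^{-N}.$$
Let $d_r$ be the difference of the $r$-th moments of $\mu_0$ and $\mu_1$. It vanishes for $r<j$, and $|d_r|\le2a_1^2a_0^{j-2}$ for $r\ge j$. Products of $\zeta(O_h)$ over distinct index sets are orthogonal under $P_0$. Hence the conditional Kullback–Leibler divergence is at most
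$$\mathbb E_0\frac{(\ell_1-\ell_0)^2}{\ell_0}\le2^N\sum_{r\ge j}\binom Nr4^{-r}d_r^2 .$$
Since $\mathbb E[2^N\binom Nr]=e^\nu(2\nu)^r/r!$, each cell contributes at most $Ca_1^4a_0^{2j-4}(n/k)^j$. Sum over the cells and apply Pinsker's inequality. ∎

For $\omega=a_1/a_0\le1/2$, we use the following pairs of laws.

| $j$ | $\mu_0$ | $\mu_1$ |
|---|---|---|
| 2 | $\delta_0$ | $\frac12(\delta_{a_1}+\delta_{-a_1})$ |
| 3 | $(1-\omega^2)\delta_0+\omega^2\delta_{a_0}$ | $\frac{1+\omega}2\delta_{a_1}+\frac{1-\omega}2\delta_{-a_1}$ |
| 4 | $(1-\omega^2)\delta_0+\frac{\omega^2}2(\delta_{a_0}+\delta_{-a_0})$ | $\frac12(\delta_{a_1}+\delta_{-a_1})$ |

In each row, $\mu_0-\mu_1$ is supported on $j+1$ points and annihilates polynomials of degree less than $j$. It is therefore a multiple of a divided difference. Its $j$-th moment is $-a_1^2$ for $j=2$, and $a_1^2a_0^{j-2}(1-\omega^2)$ for $j=3,4$. The mean value theorem for divided differences gives
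$$\int\Phi\,d(\mu_1-\mu_0)\asymp a_1^2a_0^{j-2}, \tag{2.2}$$
with both sides positive, provided that $c\le\Phi''\le C$ when $j=2$, and $c\le-\Phi^{(j)}\le C$ when $j=3,4$.

*Proof of the lower bound in Theorem 2.2.* The term $n^{-1/2}$ follows by comparing the constant functions $\tau$ and $\tau+cn^{-1/2}$, where $\tau$ is an interior point of $I$ with $\varphi'(\tau)\ne0$. It remains to treat each $j\le m$ with $\sigma_j<d/2$, since otherwise $\rho_j\le n^{-1/2}$. For such $j$ we have $k:=k_j\ge n$.

Choose an interior point $\tau$ of $I$ and a small $\kappa\ne0$. If $j\ge3$, choose them so that $\kappa^j\varphi^{(j)}<0$ on $[\tau-2|\kappa|,\tau+2|\kappa|]$. This is possible because $j\le m$; for $j=3$ we use the sign of $\kappa$.

Fix a smooth nonzero bump with values in $[0,1]$, supported inside the unit cube. Let $g$ be the sum of its rescaled copies on the cells. Put
$$p_u=\tau+\kappa u_lg\ \text{ on cell }l,\qquad a_0=k^{-s_0/d},\qquad a_1=c_0k^{-s/d},$$
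where $c_0\le1/2$. For small $|\kappa|$, we have $p_u\in\mathcal H_{s_0}$ under both priors and $p_u\in\mathcal H_s$ under $\mu_1$.

Lemma 2.5 applies with $\zeta=\kappa g(X)(A-\tau)/\{\tau(1-\tau)\}$. By (2.1), it gives $\mathsf{TV}\le Cc_0^2\le(1-\alpha-\beta)/2$ for small $c_0$.

The prior mean of $\psi(p_u)$ is $\theta_i=\int\Phi\,d\mu_i$, where $\Phi(u)=\int\varphi(\tau+\kappa ug)\,dF$. Since $\int g^j\,dF\ge c$, (2.2) gives $\Delta:=\theta_1-\theta_0\asymp\rho_j$. Also, $\psi(p_u)$ is a sum of $k$ independent terms, each Lipschitz in $u_l$ with constant $C/k$. Its prior standard deviation is thus at most $Ca_1/\sqrt k$. This is $o(\Delta)$, because $a_1\to0$ and $\Delta\gtrsim k^{-1/2}$.

Suppose a valid $\hat L$ had excess at most $\Delta/3$. The event $\{\hat L>\theta_0+\Delta/2\}$ would have probability at most $\alpha+o(1)$ under $\bar P_0$, and at least $1-\beta-o(1)$ under $\bar P_1$. This contradicts the bound on $\mathsf{TV}$. ∎

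### 2.2 An optimal assumption-free bound

We construct a polynomial of degree $m$ in $p$ that never exceeds $\psi(p)$ and is close to it when $p$ is smooth. The next lemma estimates such polynomials.

**Lemma 2.6.** Let $j\le4$ and let $w$ be a known bounded function. Let $h_i=\mathbb E[Z_i|X]$, where $Z_i$ is a known bounded function of $O$. Let $S_i$ be a known $l_i$-local operator, with $l_1\ge l_2,\dots,l_j$. We also allow $S_1$ to be the identity. Then $\int w\prod_{i\le j}S_ih_i\,dF$ has an unbiased U-statistic estimator with variance at most
$$\frac Cn\prod_{i=2}^j\Big(1+\frac{l_i}n\Big).$$

*Proof.* Use the kernel $G(X_1,\dots,X_j)\prod_iZ_i(O_i)$, where $G=\int w(x)\prod_iS_i(x,x_i)\,dF(x)$. If $S_1$ is the identity, take $G=w(x_1)\prod_{i\ge2}S_i(x_1,x_i)$. The partitions are nested, so
$$|G|\le C\prod_{i\ge2}l_i\,1\{x_i\sim_{l_i}x_1\}.$$
Given a nonempty set $J$ of indices, let $i^*=1$ if $1\in J$. Otherwise let $i^*\in J$ maximize $l_i$. The conditional mean of the kernel given $(O_i)_{i\in J}$ is bounded by $C\prod_{i\in J\setminus i^*}l_i1\{X_i\sim_{l_i}X_{i^*}\}$. Its second moment is at most $C\prod_{i\in J\setminus i^*}l_i$. Hoeffding's decomposition bounds the variance by $C\sum_Jn^{-|J|}\prod_{i\in J\setminus i^*}l_i$. ∎

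Extend $\varphi$ to $\mathbb R$ as follows. If $m=2$, keep the quadratic. Otherwise, beyond each endpoint $z$ of $I$, use the cubic Taylor polynomial at $z$ plus a large multiple of $(\cdot-z)^4$. Then $\varphi''\ge\gamma$ on $\mathbb R$ for some $\gamma>0$, and $\varphi'''$ is Lipschitz. If $m=3$, then $\varphi'''$ is also nondecreasing. Define
$$T(t,r)=\sum_{i=0}^3\frac{\varphi^{(i)}(t)}{i!}(r-t)^i,\qquad R(t,r)=\varphi(r)-T(t,r).$$
Subscripts $1$ and $2$ on $T$ and $R$ denote first and second derivatives in $r$.

Let $\hat p$ be any fixed function with values in $[0,1]$, such as a machine learning fit from a training sample. Put
$$t=\Pi_k\hat p,\quad r=\Pi_kp,\quad \xi=p-t,\quad\eta=r-t=\Pi_k\xi,\quad v=p-r .$$
All these functions are uniformly bounded. Split each cell into $N^d$ dyadic subcubes, and let $\Pi^0$ be conditional expectation given the subcube. Define
$$\lambda(p)=\int\{T(t,r)+T_1(t,r)v\}\,dF-M\cdot\begin{cases}0,&m=2,\\ \|\Pi^0v\|^2,&m=3,\\ \|\eta\|_4^4,&m=4.\end{cases}$$

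**Lemma 2.7.** There are constants $M$ and $N$ such that, for all $k$, $\hat p$ and $p\in\mathcal H_0$,
$$0\le\psi(p)-\lambda(p)\le C(\|v\|^2+\|\eta\|_4^4).$$

*Proof.* Expanding $\varphi(p)$ around $r$ gives
$$\varphi(p)-T-T_1v=R+R_1v+W,\qquad \gamma v^2/2\le W\le Cv^2 .$$
Moreover, $|R|\le C\eta^4$ and $|R_1|\le C|\eta|^3\le C\eta^2$. This proves the upper bound. It also proves the lower bound for $m=2$, where $R=0$, and for $m=4$, where $R+R_1v+\gamma v^2/2\ge-C\eta^4$.

Let $m=3$. Then $R$ and $R_2$ are nonnegative, and $R_2(t,r)$ is nondecreasing as $r$ moves away from $t$. Integrating $(R_1^2)'=2R_1R_2$ from $t$ to $r$ yields
$$R_1^2\le2R_2R. \tag{2.3}$$
Fix a cell and write $\langle\cdot\rangle$ for the $F$-average over it. It suffices to show that
$$\langle R+R_1v+\gamma v^2/2\rangle+M\langle(\Pi^0v)^2\rangle\ge0. \tag{2.4}$$

If $R_2\le\gamma$ throughout the cell, (2.3) makes the first integrand nonnegative at every point.

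Otherwise $R_2>\gamma$ at some point $x_0$ of the cell. On the relevant bounded range, $R_2(t,\cdot)$ is nonnegative, vanishes at $t$, and has a Lipschitz constant $C_1$. At $x_0$ we therefore have $|r-t|\ge\gamma/C_1$ and
$$R=\int_t^r(r-z)R_2(t,z)\,dz\ge\int_0^{\gamma/C_1}y(\gamma-C_1y)\,dy=\frac{\gamma^3}{6C_1^2}.$$
The functions $t$ and $r$ are bounded elements of $V_k$, and $\varphi'''$ is Lipschitz. So $R$ and $R_1$, as functions of $x$, are Lipschitz on the cell with constant $Ck^{1/d}$. This has two consequences. First, $R\ge\gamma^3/(12C_1^2)$ on a fixed fraction of the cell, so $\langle R\rangle\ge c_1>0$. Second, $|R_1-\Pi^0R_1|\le C/N$. Hence
$$\langle R_1v\rangle=\langle(R_1-\Pi^0R_1)v\rangle+\langle R_1\Pi^0v\rangle\ge-\frac CN-\frac CM-M\langle(\Pi^0v)^2\rangle .$$
Neither $c_1$ nor $C$ depends on $M$ or $N$. Choosing $C/N+C/M\le c_1$ proves (2.4). ∎

**Remark 2.8.** If $D=0$, then $\Pi_k$ is a conditional expectation and Jensen's inequality handles $m=3$. Smoothness $s>1$ requires $D>0$, and then Jensen's inequality can fail. Lemma 2.7 repairs the failure with a quadratic penalty, so that $\lambda$ remains cubic.

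**Proposition 2.9.** For every $k$ and $\hat p$ there is a statistic $\hat L_k$, valid on $\mathcal H_0$, such that for every $p\in\mathcal H_0$, with probability at least $1-\beta$,
$$\psi(p)-\hat L_k\le C\big\{n^{-1/2}+(k^{m-1}/n^m)^{1/2}+\|p-\Pi_kp\|^2+\|p-\hat p\|_4^4\big\}.$$

*Proof.* We have
$$T+T_1v=\varphi(t)+\varphi'(t)\xi+\varphi''(t)(\eta\xi-\eta^2/2)+\varphi'''(t)(\eta^2\xi/2-\eta^3/3).$$
Also $\Pi^0v=(\Pi^0-\Pi^0\Pi_k)p$, and this operator is $k$-local. By Lemma 2.6, $\lambda$ has an unbiased estimator $\hat\lambda$ with variance at most $\bar\sigma^2=C(n^{-1}+k^{m-1}/n^m)$. Set $\hat L_k=\hat\lambda-\bar\sigma/\sqrt\alpha$. The claims follow from Chebyshev's inequality, Lemma 2.7 and $\|\eta\|_4\le C\|p-\hat p\|_4$. ∎

*Proof of the upper bound in Theorem 2.2 for $s_0=0$.* Let $k_0=n^{d/(d+2s)}$. On half of the sample, average $\Pi_{k_0}(x,X_i)A_i$, and clip the result to $[0,1]$ to obtain $\hat p$. The summands have second moment $O(k_0)$ and fourth moment $O(k_0^3)$. Hence, on $\mathcal H_s$,
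$$\mathbb E\|\hat p-p\|_4^4\lesssim(k_0/n)^2+k_0^{-4s/d}\lesssim n^{-4s/(d+2s)}\le n^{-1/2}+\rho_2. \tag{2.5}$$
Apply Proposition 2.9 to the other half, with $k=k_m$ and with $\beta/2$ in place of $\beta$. Conclude by (2.1), (2.5) and Markov's inequality. ∎

The same bound settles $s_0>0$ when $m=2$ or $s\ge d/4$. The remaining cases are in the appendix.

## 3. Testing the validity of Wald intervals with $k\ge n$

We now return to LMR's testing problem and treat $\hat p\in\mathcal H_0$ as fixed. Let
$$\hat\psi_{2,k}=\frac1n\sum_{i=1}^n\big[\varphi(\hat p(X_i))+\varphi'(\hat p(X_i))\{A_i-\hat p(X_i)\}\big]+U_k,$$
where $U_k$ is the U-statistic of Lemma 2.6 for $\frac12\int\varphi''(\hat p)\{\Pi_k(p-\hat p)\}^2dF$. For $\varphi(p)=p^2-p$ this is LMR's estimator, up to sign. Its standard error is $O(\sqrt k/n)$. For a fixed $\delta>0$, the null hypothesis is
$$\mathsf H_{0,2,k}(\delta):\quad|\mathbb E_p\hat\psi_{2,k}-\psi(p)|\le\delta\,\mathsf{s.e.}_p(\hat\psi_{2,k}),\qquad p\in\mathcal H_0 .$$

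Let $\Delta_n=(k^{m-1}/n^m)^{1/2}$. We consider alternatives that favor the skeptic, in that one further dyadic refinement represents $p$ exactly:
$$\mathcal A(\Gamma)=\{p\in\mathcal H_0\cap V_{2^dk}:\ \|p-\hat p\|_4^4\le\Delta_n,\ \ \psi(p)-\mathbb E_p\hat\psi_{2,k}\ge\Gamma\Delta_n\}.$$

**Theorem 3.1.** Assume Condition C, $k\ge n$ and $\Delta_n\to0$.

1. There is $\Gamma<\infty$ such that, for every $\hat p$, some level $\alpha$ test of $\mathsf H_{0,2,k}(\delta)$ has power at least $1-\beta$ on $\mathcal A(\Gamma)$.
2. If $m\ge3$, there is a constant function $\hat p$ with the following property. For every $\epsilon>0$ there is $\Gamma>0$ such that, for large $n$, every level $\alpha$ test has power at most $\alpha+\epsilon$ at some $p\in\mathcal A(\Gamma)$.

**Remark 3.2.** The critical ratio of bias to standard error is therefore $(k/n)^{(m-2)/2}$. It is constant in LMR's case, $\sqrt{k/n}$ for the conditional entropy, and $k/n$ for $\mathbb E[p(X)^{5/2}]$. If $k\gg n$, Chebyshev's inequality shows that the interval $\hat\psi_{2,k}\pm z\,\mathsf{s.e.}$, for any fixed $z$, has coverage tending to zero at the laws in part 2.

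*Proof.* (1) Take $\hat L_{2^dk}$ from Proposition 2.9 with error probabilities $\alpha/2$ and $\beta/2$. Reject when $\hat L_{2^dk}-\hat\psi_{2,k}>C'\sqrt k/n$. For large $C'$, Chebyshev's inequality gives level $\alpha$. On $\mathcal A(\Gamma)$ the left side is at least $(\Gamma-C)\Delta_n$ with probability $1-\beta$. Since $\Delta_n\ge\sqrt k/n$, a large $\Gamma$ gives the stated power.

(2) Take $\tau,\kappa,\mu_0,\mu_1$ from Section 2.1 with $j=m$, $a_0=1$ and $a_1^2=c_0\Delta_n$. Let $\hat p\equiv\tau$. Working cell by cell and using equivalence of norms, choose $h\in V_{2^dk}$ orthogonal to $V_k$, with $|h|\le1$ and $\|h\|^2\ge c$. For small $z\ge0$, put $p=\tau+\kappa u_l+zh$ on cell $l$. Regarding $u$ as a step function, the negative bias is
$$\mathsf B(p)=\int\{\varphi(p)-\varphi(\tau)-\varphi'(\tau)(p-\tau)-\tfrac12\varphi''(\tau)\kappa^2u^2\}\,dF .$$

Let $\mathsf B_i(z)$ be its mean under $\mu_i$. Taylor's theorem and orthogonality give
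$$\mathsf B_1(z)=\tfrac12\varphi''(\tau)z^2\|h\|^2+O((a_1+z)^3).$$
The priors share two moments, so (2.2) gives $c_1a_1^2\le\mathsf B_1(z)-\mathsf B_0(z)\le c_2a_1^2$. For large $n$ and a large constant $C''$, it follows that $\mathsf B_0(0)<0<\mathsf B_0(C''a_1)$. Fix $z\in(0,C''a_1)$ with $\mathsf B_0(z)=0$. Then $\mathsf B_1(z)\ge c_1a_1^2$. As before, the prior standard deviation of $\mathsf B(p)$ is at most $Ca_1/\sqrt k$.

We next bound the standard error from below. The kernel of $U_k$ is
$$\tfrac12\varphi''(\tau)(A_1-\tau)(A_2-\tau)\Pi_k(X_1,X_2).$$
Its second moment is at least $ck$, because $|A-\tau|\ge\min(\tau,1-\tau)$ and $\mathbb E\,\Pi_k(X_1,X_2)^2=\dim V_k$. Its conditional mean given $O_1$ is bounded. The degenerate term of Hoeffding's decomposition thus gives $\mathsf{s.e.}_p\ge c\sqrt k/n\ge c/\sqrt k$.

Since $a_1\to0$, the null hypothesis holds with $\mu_0$-probability tending to one. Under $\mu_1$ we have $\|p-\hat p\|_4^4=O(\Delta_n^2)$ and $ka_1^2\to\infty$. So $p\in\mathcal A(c_0c_1/2)$ with $\mu_1$-probability tending to one. Finally, apply Lemma 2.5 with $P_0$ given by the propensity score $\tau+zh$. It bounds the distance between the two mixtures by $Cc_0$. Take $Cc_0\le\epsilon/2$. ∎

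## 4. The expected conditional covariance

LMR's second parameter is $\psi=\mathbb E[\mathsf{cov}(A,Y|X)]$, with $A$ and $Y$ binary. Write $q_{ay}(x)=P(A=a,Y=y|X=x)$, so that $\psi(q)=\int(q_{11}q_{00}-q_{10}q_{01})\,dF$. With the convention $0/0=0$, define
$$\psi_-(q)=-\int\frac{q_{10}q_{01}}{q_{10}+q_{01}}\,dF,\qquad\psi_+(q)=\int\frac{q_{11}q_{00}}{q_{11}+q_{00}}\,dF .$$
Clearly $\psi_-\le\psi\le\psi_+$.

Let $\hat\psi_1$ be the sample mean of $\{Y-\hat b(X)\}\{A-\hat p(X)\}$, for fixed bounded $\hat b$ and $\hat p$. Let $\mathsf H_0(\delta)$ state that its absolute bias is less than $\delta$ standard errors. In this section, validity and level are required over all measurable $q$.

**Theorem 4.1.**

1. Every valid lower confidence bound for $\psi$ is valid for $\psi_-$.
2. If $\mathbb E_q\hat\psi_1\in[\psi_-(q),\psi_+(q)]$ and $\mathsf{s.e.}_q(\hat\psi_1)>0$, every level $\alpha$ test of $\mathsf H_0(\delta)$ has power at most $\alpha$ at $q$.
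3. Consider the $q$ whose components are at least $1/8$ and have Hölder seminorm of order $s$ at most $B$. Over this class, the optimal excess of a valid bound, measured from $\psi_-$, is of order $n^{-1/2}+n^{-3s/(d+2s)}$.

Replacing $Y$ by $1-Y$ gives the corresponding statements for upper bounds and $\psi_+$. Parts 1 and 2 use the fine-scale randomization argument of Robins and Ritov (1997), also used by Shah and Peters (2020) and Barber (2020).

*Proof.* A law $q$ on $\{0,1\}^2$ is a mixture of the point masses at $(1,1)$ and $(0,0)$ and of its conditional law given $A\ne Y$. The average covariance of these components is $-q_{10}q_{01}/(q_{10}+q_{01})$. Exchanging the roles of $\{A=Y\}$ and $\{A\neq Y\}$ gives a second mixture, with average covariance $q_{11}q_{00}/(q_{11}+q_{00})$. Combine the two mixtures with weights $\omega$ and $1-\omega$.

Independently in each of $k$ cells, draw a constant value $q^*$ from this decomposition of the cell average of $q$. Let $k\to\infty$ with $n$ fixed. Two observations share a cell with probability $O(n^2/k)$, and the cell averages converge to $q$ in $L_1$. So the mixture law of the sample converges to $P_q^n$ in total variation.

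By Chebyshev's inequality and continuity of the integrands, $\psi(q^*)\to\omega\psi_-(q)+(1-\omega)\psi_+(q)$ in probability. Likewise, the mean and variance of $\hat\psi_1$ under $q^*$ converge to their values under $q$. Taking $\omega=1$ proves part 1. For part 2, choose $\omega$ so that the limit of $\psi(q^*)$ is $\mathbb E_q\hat\psi_1$. Then $q^*$ satisfies $\mathsf H_0(\delta)$ with probability tending to one, which proves the claim.

For part 3, write $\pi=q_{10}$ and $\varrho=q_{10}+q_{01}$, so that $\psi_-=\int(\pi^2/\varrho-\pi)\,dF$.

*Lower bound.* By part 1, we may treat $\psi_-$ as the parameter. Take $q_{11}=q_{10}=1/4$, $q_{01}=1/4+\kappa u_lg$ and $q_{00}=1/4-\kappa u_lg$, with small $\kappa>0$. The integrand is $\{16(1/2+\kappa u_lg)\}^{-1}-1/4$. Its third derivative in $u_l$ is at most $-cg^3$, so the argument of Section 2.1 applies with $j=3$ and $s_0=0$. Constant perturbations give the term $n^{-1/2}$.

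*Upper bound.* For every bounded function $f$,
$$\psi_--\int\{(2f-1)\pi-f^2\varrho\}\,dF=\int\varrho\,(f-\pi/\varrho)^2\,dF\ge0. \tag{4.1}$$
On half of the sample, estimate $(\pi,\varrho)$ as in (2.5). Project the estimates pointwise on the convex set $\{0\le\pi\le\varrho,\ 1/4\le\varrho\le1\}$. With $\hat f=\hat\pi/\hat\varrho$, take
$$f=\hat f+(\Pi_k\pi-\hat f\,\Pi_k\varrho)/\hat\varrho .$$
The integral on the left of (4.1) is then a cubic polynomial in $(\pi,\varrho)$. By Lemma 2.6 it has an unbiased estimator with standard error $O(n^{-1/2}+k/n^{3/2})$ for all $q$. Chebyshev's inequality gives a valid bound. Finally,
$$f-\frac\pi\varrho=-\frac{(\pi-\Pi_k\pi)-\hat f(\varrho-\Pi_k\varrho)}{\hat\varrho}+\frac{\{(\pi-\hat\pi)-\hat f(\varrho-\hat\varrho)\}(\varrho-\hat\varrho)}{\varrho\hat\varrho}.$$
On the class in part 3, the right side of (4.1) therefore has mean $O(k^{-2s/d}+n^{-4s/(d+2s)})$. Take $k=n^{3d/(2d+4s)}$. ∎

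**Remark 4.2.** LMR state that $\mathsf H_0(\delta)$ cannot be tested for this parameter. Part 2 proves this when $\mathbb E\hat\psi_1$ lies in $[\psi_-,\psi_+]$, and that interval cannot be enlarged. Indeed, for any fixed $f$, (4.1) bounds $\psi$ from below by the mean of an observable variable. Comparing $\hat\psi_1$ with the corresponding sample mean gives a valid test. With $f=\pi/\varrho$, its power tends to one whenever $\mathbb E\hat\psi_1<\psi_-$.

For example, $f=1/2$ gives $\psi\ge-P(A\ne Y)/4$. Let $A$ and $Y$ be independent fair coins, independent of $X$, and let $\hat b\equiv0.1$ and $\hat p\equiv0.9$. Then $\mathbb E\hat\psi_1=-0.16<-1/8$, so the interval is falsified without LMR's faithfulness assumption.

## 5. Concluding remarks

Within the class of Condition C, LMR's rates for $k\gg n$ hold for quadratic parameters and for no others. Theorems 2.2 and 3.1 give the exact loss for the rest. Three questions remain open.

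- We assumed that $F$ is known. We do not know the optimal excess under an unknown rough covariate density.
- The assumption-free bound is valid for any $k$, but its optimal tuning uses $s$. We have not determined the cost of adapting to $s$.
- Our critical values come from Chebyshev's inequality and conservative penalties. Practical use will require sharper calibration.
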